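# Beyond the Global Optimum: The Spectrum of a Mean-Field Bottleneck Autoencoder

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical values of a linear autoencoder (AE) with one latent unit are given by the eigenvalues of the data covariance. We ask what takes the place of this spectrum when the encoder and decoder are infinitely wide nonlinear networks. For the mean-field (MF) model of Das, Bilas, Esser and Mukherjee, we define min-max levels $\lambda_1\ge\lambda_2\ge\cdots$ that reduce to the PCA eigenvalues in the linear case. Each level is attained by a solution of their necessary condition for optimality. For nondegenerate analytic activations there are infinitely many levels, so the condition is not sufficient for any centered data distribution with bounded, infinite support. The levels obey a Weyl-type law, $\lambda_k=\exp(-\Theta(k^{1/r}))$, where $r$ is the intrinsic dimension of the data. We then prove that every $k$-parameter family of MF autoencoders can be deformed into a family of width-$N$ networks while its largest risk grows by $O((k+1)/N)$. This bound is dimension-free and optimal in both $k$ and $N$. It extends the known $O(1/N)$ convergence of the minimum to the spectrum, to all barrier heights and to the homology of sublevel sets.

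## 1 Introduction

Linear representation learning is organized around a spectrum. The covariance eigenvalues say how much variance each principal component explains and how many components the data have. They also describe the landscape of a linear AE with one latent unit: the top eigenvector gives the optimum, and the others give saddles [BH89].

For nonlinear bottleneck autoencoders (BAEs), Das, Bilas, Esser and Mukherjee [DBEM26] recently introduced an MF model and proved two statements about its optimum. The best width-$N$ risk is within $O(1/N)$ of the best MF risk, and an MF minimizer is supported on the minimizers of its first variations. For two-layer networks the second condition characterizes optimality [MMN18], but with a bottleneck they obtain only necessity. This leaves the rest of the landscape undescribed, and suggests a question:

> *Does a nonlinear bottleneck autoencoder have a spectrum, and can a finite network see it?*

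**Theoretical analysis of landscapes.** Three lines of work come closest.

*i) Linear autoencoders.* The critical points are known explicitly, with or without weight decay [BH89, KBGS19]. The arguments use linear algebra and give finitely many critical values.

*ii) Unconstrained nonlinear autoencoders.* When encoder and decoder are arbitrary smooth maps, the critical points are related to principal curves, which are saddles [DS96, Ger21]. These results examine a given critical point. They do not produce a sequence of critical levels or address finite width.

*iii) Connectivity in wide networks.* Sublevel sets of pyramidal networks are connected once the first layer is wider than the sample size [Ngu21]. For shallow ReLU networks, barriers decay with an exponent that deteriorates with the input dimension [FB17, Bat26]. Between SGD solutions, MF theory gives barriers of order $\sqrt{\log N/N}$ [SM20]. These works treat paths, in settings where no barrier survives in the limit. We need families of every dimension and a nonconvex limit.

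**Our contribution.** We (i) construct a spectrum for the MF bottleneck AE and use it to show that the optimality condition of [DBEM26] has infinitely many non-optimal solutions, (ii) determine how fast the spectrum decays, and (iii) prove a sharp comparison between the finite-width and MF landscapes.

**Technical novelty.** The risk is unchanged when the latent variable changes sign. We use this symmetry in the manner of Lusternik and Schnirelmann, with the min-max over spheres that Drábek and Robinson used for the $p$-Laplacian [DR99]. Viewing such levels as a spectrum with a Weyl law follows Gromov [Gro88]. The feature specific to the bottleneck is that, once the code is uncorrelated with the data, the explained variance is quadratic in the code. We bound it above with the Borsuk–Ulam theorem, as in the theory of widths [DHM89], and below with polynomials localized in a half-space.

The finite-width comparison needs a different idea. Sampling neurons independently, as in [DBEM26], cannot be done continuously in a parameter. We give each neuron its own probability distribution and add a concave penalty of size $O(1/N)$. If many neurons are spread out, the penalized risk has many directions of negative curvature. A Morse argument modeled on [AF59] then moves a $k$-parameter family to one in which only $O(k)$ neurons are spread out at a time. This is a parametrized counterpart of Shapley–Folkman rounding [AE76].

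**Remark 1 (Wider bottlenecks).** We take latent dimension $b=1$. The upper bound in Theorem 4 holds for every $b$, with the same proof and constant, if derivatives are measured in operator norm.

Section 2 summarizes the results, Section 3 defines the spectrum, and Section 4 gives the formal statements. Complete proofs are in the appendix.

## 2 Main Results

The level $\lambda_k$ is the largest explained variance that can be maintained along a $(k-1)$-sphere of MF autoencoders whose antipodal points are mirror images.

<u>Result 1a: Infinitely many critical levels.</u> Every $\lambda_k$ is attained by a solution of the optimality condition. For data with infinite support and a nondegenerate activation, $\lambda_k>0$ for all $k$ and $\lambda_k\to0$ (Theorem 1).

<u>Result 1b: The spectrum determines the intrinsic dimension.</u> For data on an $r$-dimensional analytic manifold,
$$\log(1/\lambda_k)=\Theta(k^{1/r}),$$
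although the bottleneck has only one coordinate (Theorem 2).

<u>Result 1c: Every risk value can be critical.</u> For non-atomic data the optimal risk tends to zero as the parameter domains grow. Yet every value between zero and the trivial risk is critical for arbitrarily large domains (Theorem 3).

<u>Result 2: Finite landscape vs. MF landscape.</u> A $k$-parameter family can be realized at width $N$ at a cost of $O((k+1)/N)$ in its largest risk, and this order is optimal (Theorem 4). In particular, the width-$N$ spectrum satisfies
$$0\le\lambda_k-\lambda_k^{(N)}\le O(k/N).$$
The case $k=1$ is Theorem 2 of [DBEM26], up to the constant.

## 3 The Spectrum of a Bottleneck AE in the Mean-Field Limit

Let $x\sim P$ on $\mathbb R^d$. Encoder particles $w=(w_1,w_2)$ and decoder particles $u=(u_1,u_2)$ range over sets $\Omega_W,\Omega_U\subset\mathbb R^d\times\mathbb R$. They act by $\phi(x;w)=w_2\sigma(\langle w_1,x\rangle)$ and $\psi(\alpha;u)=u_1\sigma(u_2\alpha)$. A pair of probability measures $\rho=(\rho_U,\rho_W)$ defines
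$$\alpha(x)=\int\phi(x;w)\,d\rho_W,\qquad g(\alpha)=\int\psi(\alpha;u)\,d\rho_U,\qquad \mathcal R(\rho)=\tfrac12\,\mathbb E\|x-g(\alpha(x))\|^2 .$$
Let $\mathcal M$ be the space of such pairs, with the weak topology. A width-$N$ network is a point of $\Theta_N=\Omega_U^N\times\Omega_W^N$. The map $\iota:\Theta_N\to\mathcal M$ forms its empirical measures, and $\mathcal R_N=\mathcal R\circ\iota$.

With $\hat x=g(\alpha(x))$, the first variations of $\mathcal R$ are
$$\Psi_U(u)=\mathbb E\langle\hat x-x,\psi(\alpha(x);u)\rangle,\qquad \Psi_W(w)=\mathbb E\big[\langle\hat x-x,g'(\alpha(x))\rangle\,\phi(x;w)\big].$$
We call $\rho$ *critical* if it satisfies the conclusion of Theorem 3 of [DBEM26]:
$$\operatorname{supp}\rho_U\subseteq\arg\min_{\Omega_U}\Psi_U,\qquad\operatorname{supp}\rho_W\subseteq\arg\min_{\Omega_W}\Psi_W.\tag{1}$$

The *mirror map* $\tau$ changes the signs of $w_2$ and $u_2$. It replaces $\alpha$ by $-\alpha$ and preserves $\hat x$. A continuous map $\gamma$ from a sphere to $\mathcal M$ or $\Theta_N$ is *odd* if $\gamma(-s)=\tau\gamma(s)$. Writing $V=\mathbb E\|x\|^2-2\mathcal R$ for the explained variance, we define the *spectrum* by
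$$\lambda_k=\sup_{\gamma:S^{k-1}\to\mathcal M\ \text{odd}}\ \min_{s\in S^{k-1}}V(\gamma(s)).$$
The same formula with $\Theta_N$ in place of $\mathcal M$ defines $\lambda_k^{(N)}$.

This generalizes the Courant–Fischer formula. Suppose $\sigma(z)=z$, the data are centered with covariance $\Sigma$, and both domains contain $B(0,1)\times[-1,1]$. Then $\hat x=v\langle a,x\rangle$ for some vectors $a,v$, and $V\le a^\top\Sigma^2a/a^\top\Sigma a$, with $0/0=0$. By the Borsuk–Ulam theorem, every odd family on $S^{k-1}$ contains an $a$ orthogonal to the top $k-1$ eigenvectors. Conversely, on the unit sphere of the span of the top $k$ eigenvectors, the odd family $\rho_U=\rho_W=\frac12(\delta_{(s,1)}+\delta_{(-s,-1)})$ has $V=s^\top\Sigma s$. So $\lambda_k$ is the $k$-th eigenvalue of $\Sigma$ for $k\le d$, and zero for $k>d$.

## 4 Critical Levels of the Mean-Field Risk

The first assumption is the setting of [DBEM26]. The other two are needed only for the spectrum.

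**Assumption 1.** The sets $\Omega_U,\Omega_W$ are compact and convex, $\mathcal X=\operatorname{supp}P$ is compact, and $\sigma\in C^2(\mathbb R)$.

We fix $M\ge1$ bounding $\|x\|$, $|\phi|$, $\|\psi\|$, $\|\partial_\alpha\psi\|$ and $\|\partial^2_\alpha\psi\|$, where $\alpha$ ranges over the convex hull of the values of $\phi$.

**Assumption 2.** The data are centered, and $\Omega_U,\Omega_W$ are $\tau$-invariant neighborhoods of the origin.

**Assumption 3.** The activation is real analytic, and its Taylor coefficients $\sigma_j=\sigma^{(j)}(0)/j!$ are all nonzero.

**Remark 2 (Activations and biases).** Every non-polynomial analytic activation satisfies Assumption 3 after a shift $\sigma(\cdot+\beta)$, for all but countably many $\beta$. If the neurons have trainable biases, no shift is needed, because our lower bounds can freeze the biases at such a $\beta$. Without biases some condition is necessary. If $\sigma$ is linear plus even, as softplus is, and $P$ is symmetric, then every odd family on $S^d$ contains an even encoder, so $\lambda_{d+1}=0$.

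**Theorem 1 (The spectrum consists of critical levels).** *Under Assumptions 1 and 2,*
$$\max V=\lambda_1\ge\lambda_2\ge\dots\ge0,\qquad\lambda_k\to0,$$
*and for every $k$ there is a critical pair $\rho$ with $V(\rho)=\lambda_k$. If Assumption 3 also holds and $\mathcal X$ is infinite, then every $\lambda_k$ is positive. In that case (1) has solutions at infinitely many different values of the risk.*

**Proof sketch.** If no critical pair had level $\lambda_k$, moving a little mass towards better particles would improve a nearly optimal sphere beyond $\lambda_k$. For positivity, take a decoder close to $\alpha\mapsto e\alpha^2$ and small encoders concentrated where $\langle e,x\rangle>0$. See Appendix C.2.

**Theorem 2 (Weyl-type law).** *Let Assumptions 1–3 hold, with $|\sigma_j|\ge A^{-j-1}$ for some $A\ge1$ and all $j$. Let $x=\Phi(z)$, where $z$ is a random point of $[-1,1]^r$, $r\geq1$, and $\Phi$ is real analytic near this cube. Suppose that on some open ball $D\Phi$ has rank $r$ and the law of $z$ dominates a positive multiple of Lebesgue measure. Then there is a constant $C$ such that*
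$$C^{-1}e^{-Ck^{1/r}}\le\lambda_k\le Ce^{-k^{1/r}/C}\qquad\text{for all }k\ge1 .$$

The coefficient bound holds for almost every shift of tanh, of the logistic function and of softplus.

**Proof sketch.** An odd $(k-1)$-sphere contains an encoder orthogonal to all polynomials in $z$ up to a degree of order $k^{1/r}$. Analyticity makes this encoder exponentially small. Conversely, localized polynomials of such degrees can be realized after an exponentially small rescaling. See Appendix C.3.

For large $k$ these critical pairs explain little variance. The next theorem shows that (1) also fails to detect optimality at every intermediate risk. Write $\lambda_k(R)$ for the spectrum with domains $R\Omega_U$ and $R\Omega_W$.

**Theorem 3 (Growing domains).** *Let Assumptions 1–3 hold and let $P$ have no atoms. Each $\lambda_k(R)$ is continuous in $R>0$ and increases to $\mathbb E\|x\|^2$ as $R\to\infty$. Hence the optimal risk tends to zero, while for every $c\in(0,\frac12\mathbb E\|x\|^2)$ there are arbitrarily large $R$ at which some critical pair has risk exactly $c$.*

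**Proof sketch.** Cut the data into many small cells. In a generic $k$-dimensional linear space of codes, each nonzero code confuses at most $2k-2$ cells. See Appendix C.4.

We now turn to finite width. Put
$$\varepsilon_{k,N}=\frac{(16k+24)M^4}{N}.$$

**Theorem 4 (Closeness of the finite-width and MF landscapes).** *Let Assumption 1 hold. Let $K$ be a finite CW complex of dimension at most $k$, and $L\subseteq K$ a possibly empty subcomplex. Let $\gamma:K\to\mathcal M$ and $\theta_0:L\to\Theta_N$ be continuous, with $\iota\circ\theta_0=\gamma|_L$. Put $c=\max_K\mathcal R\circ\gamma+\varepsilon_{k,N}$.*

1. *The map $\theta_0$ extends to a continuous $\theta:K\to\{\mathcal R_N<c\}$ such that $\iota\circ\theta$ is homotopic to $\gamma$ in $\{\mathcal R<c\}$.*
2. *If the domains are $\tau$-invariant, $K=S^k$, $L=\emptyset$ and $\gamma$ is odd, then $\theta$ can be chosen odd.*
3. *The order is optimal. For $k\ge1$, $N\ge k(k+1)$ and $\varepsilon<k/(2N)$, part 1 with $\varepsilon$ in place of $\varepsilon_{k,N}$ fails for some model with $d=2$ and $M=3$.*

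**Proof sketch.** Replace each neuron by a distribution on a fine net, so that networks form a polytope. Consider $2k+2$ spread-out neurons of the same population. In their directions, the Hessian of the risk is dominated by a Gram matrix with trace $O(k/N^2)$. More than half of its eigenvalues are therefore $O(1/N^2)$, and a concave penalty with curvature of this order makes those directions negative. Morse theory pushes the family off every such face. We then replace each distribution by its barycenter. See Appendix D.

**Corollary 5.** *Let Assumption 1 hold.*

1. *(Spectrum.) Under Assumption 2, $0\le\lambda_k-\lambda_k^{(N)}\le(32k+16)M^4/N$, and $\lambda_k^{(N)}$ is the explained variance at a first-order stationary point of $\mathcal R_N$ on $\Theta_N$. In the setting of Theorem 2, $\sup_k|\lambda_k-\lambda_k^{(N)}|=O((\log N)^r/N)$.*
2. *(Barriers.) For any two networks, the infimum over connecting paths of the largest risk exceeds its MF counterpart by at most $40M^4/N$.*
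3. *(Homology.) Every class in $H_k(\{\mathcal R<c\})$ lies in the image of $\iota_*$ at level $c+\varepsilon_{k,N}$. Every class in $H_k(\{\mathcal R_N<c\})$ that $\iota_*$ sends to zero at level $c$ vanishes in $\{\mathcal R_N<c+\varepsilon_{k+1,N}\}$.*

## 5 Discussion and Future Work

The one-sidedness of the optimality condition in [DBEM26] is a property of the model. The condition behaves like an eigenvalue equation, with the optimum as its top solution. The decay of the remaining levels records the intrinsic dimension of the data, whereas the PCA spectrum records the dimension of its affine hull.

Three questions remain open. We expect the lower critical pairs to be saddles, and we have not studied how long training stays near them. We do not know whether $k^{-1/r}\log(1/\lambda_k)$ converges. Finally, the example in Theorem 4(3) uses a tailored activation, so a fixed activation may allow a better dependence on $k$.

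## A Notation

For a polynomial $p$, $|p|_1$ is the sum of the absolute values of its coefficients. This norm is submultiplicative. For a signed measure $\nu$ on $\mathbb R^d$, $\|\nu\|$ is its total variation and $h_\nu(x)=\int\sigma(\langle y,x\rangle)\,d\nu(y)$. Sup norms are taken over $\mathcal X$. For a unit vector $e$ we set $q_e(h)=\mathbb E[\langle e,x\rangle h(x)^2]$. Under Assumption 2 we fix $a_0\in(0,1]$ with $[-a_0,a_0]^{d+1}\subseteq\Omega_U\cap\Omega_W$.

## B Preliminaries

We use four classical facts.

**(B1) Borsuk–Ulam.** A continuous odd map $S^{k-1}\to\mathbb R^{k-1}$ has a zero.

**(B2) Bernstein's estimates.** A polynomial of degree $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^n$ on the complex unit disc. Hence its coefficients are at most $3^n$ in absolute value. Functions that are holomorphic and uniformly bounded on a fixed complex neighborhood of $[-1,1]^r$ lie within $Ce^{-m/C}$ of polynomials of degree $m$ on the cube, with a common $C$.

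**(B3) Connected pairs** [Hat02, Chapters 0 and 4]. A pair $(Y,Z)$ is *$k$-connected* if every map $(D^j,S^{j-1})\to(Y,Z)$ with $0\le j\le k$ can be deformed into $Z$ through maps of pairs. In that case every map $(K,L)\to(Y,Z)$ from a CW pair of dimension at most $k$ can be deformed into $Z$ relative to $L$. The property is transitive, and it holds when $Y$ arises from $Z$ by attaching cells of dimension above $k$. If $Y,Z$ are subcomplexes of a CW complex and $(Y,Y\cap Z)$ is $k$-connected, then so is $(Y\cup Z,Z)$. CW pairs have the homotopy extension property.

**(B4) Morse theory with boundary** [JJT00, Chapter 3]. Let $f,h$ be smooth on an open subset of $\mathbb R^m$, let $c$ be a regular value of $f$, and put $Y=\{f\le c\}$. Suppose that $h$ and $h|_{\partial Y}$ are Morse functions with a common regular value $a$, that $\nabla h\ne0$ on $\partial Y$, and that $Y\cap\{h\ge a\}$ is compact. Then, up to homotopy, $Y$ arises from $Y\cap\{h\le a\}$ by attaching one cell for each of the following points of $Y\cap\{h>a\}$:

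- an interior critical point of $h$, where the dimension of the cell is the Morse index;
- a boundary point with $\nabla h+t\nabla f=0$ for some $t>0$, where the dimension is the number of negative eigenvalues of $\nabla^2h+t\nabla^2f$ on $(\nabla f)^\perp$.

## C Proofs of the Statements on the Spectrum

### C.1 Technical Lemmas

**Lemma 1 (Min-max principle).** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ be $\mathcal M$ or $\Theta_N$. Let $\lambda$ be the corresponding level $\lambda_k$ or $\lambda_k^{(N)}$, and put $D(y,z)=\frac{d}{dt}V(y+t(z-y))|_{t=0}$. Then some $y\in\mathcal C$ satisfies $V(y)=\lambda$ and $D(y,z)\le0$ for all $z\in\mathcal C$.*

*Proof.* The set $\mathcal C$ is compact, convex and metrizable. By Assumption 1, $D$ is continuous and affine in $z$, and $V$ has uniformly bounded second derivatives along segments. Also $D(\tau y,\tau z)=D(y,z)$.

Suppose the claim fails. Then finitely many open sets $\{D(\cdot,z_j)>0\}$ cover $\{V=\lambda\}$. A partition of unity gives a continuous $z:\mathcal C\to\mathcal C$ with $D(y,z(y))>0$ on this level set. Replacing $z(y)$ by $\frac12(z(y)+\tau z(\tau y))$, we may assume that $z$ commutes with $\tau$. By compactness there is $\delta>0$ such that $D(y,z(y))\ge\delta$ whenever $|V(y)-\lambda|\le\delta$.

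For small $t\in(0,1)$, the map $T(y)=y+t(z(y)-y)$ changes $V$ by at most $\delta/2$ everywhere. It raises $V$ by at least $t\delta/2$ where $|V-\lambda|\le\delta$. Choose an odd $\gamma$ with $\min V\circ\gamma>\lambda-t\delta/4$. Then $T\circ\gamma$ is odd and $\min V\circ T\circ\gamma>\lambda$, a contradiction. ∎

**Lemma 2 (Upper bound).** *Let Assumptions 1 and 2 hold. Let $\mathcal E$ be a linear space of square-integrable random variables that contains the coordinates of $x$ and has dimension less than $k$. Then*
$$\lambda_k\le M^2\sup_{w\in\Omega_W}\operatorname{dist}_{L^2}(\phi(x;w),\mathcal E)^2 .$$

*Proof.* Along an odd family, the orthogonal projection of $\alpha(x)$ onto $\mathcal E$ is an odd function of $s$. By (B1) it vanishes at some $s$. At that point $\|\alpha\|_{L^2}=\operatorname{dist}(\alpha,\mathcal E)\le\sup_w\operatorname{dist}(\phi(x;w),\mathcal E)$. Since $\mathbb Ex=0$ and $\mathbb E[x\alpha]=0$,
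$$V\le2\,\mathbb E\langle x,g(\alpha)\rangle=2\,\mathbb E\langle x,\,g(\alpha)-g(0)-g'(0)\alpha\rangle\le M^2\,\mathbb E\alpha^2.\qquad∎$$

**Lemma 3 (Lower bound).** *Under Assumptions 1–3 there is $c_0>0$ with the following property. Let $s\mapsto\nu_s$ be a linear map from $\mathbb R^k$ to signed measures on $[-a_0,a_0]^d$, and let $e$ be a unit vector. If $\|\nu_s\|\le H$ and $q_e(h_{\nu_s})\ge\eta$ for all $s\in S^{k-1}$, where $H\ge1\ge\eta>0$, then $\lambda_k\ge c_0\eta^2/H^4$.*

*Proof.* Let $v=\operatorname{sign}(\sigma_2)\,a_0e$ and take the $\tau$-invariant decoder
$$\rho_U=\tfrac14\delta_{(v,a_0)}+\tfrac14\delta_{(v,-a_0)}+\tfrac12\delta_{(-v,0)}.$$
It computes $g(\alpha)=a\,e\,\alpha^2+O(\alpha^4)$, where $a=|\sigma_2|a_0^3/2>0$. For $0<t\le a_0/H$, take the encoder
$$\rho_W(s)=\frac{t}{a_0}\big(\nu_s^+\otimes\delta_{a_0}+\nu_s^-\otimes\delta_{-a_0}\big)+\Big(1-\frac{t\|\nu_s\|}{a_0}\Big)\delta_0 .$$
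This is an odd family, and it computes $\alpha=t\,h_{\nu_s}$. As $\|h_{\nu_s}\|_\infty=O(H)$, we obtain $V\ge2at^2\eta-Ct^4H^4$, with $C$ depending only on the model. Choose $t^2$ to be a small constant times $\eta/H^4$. ∎

The next lemma quantifies the standard extraction of monomials from an activation; compare [Mha96].

**Lemma 4 (Polynomials as networks).** *Let Assumption 3 hold, let $\mathcal X\subset\mathbb R^d$ be any compact set, and put $S_n=\max_{j\le n}|\sigma_j|^{-1}$. There are $C,\varrho_0>0$ such that for all $n\ge1$ and $0<\varrho\le\varrho_0$ there is a linear map $p\mapsto\nu_p$, from polynomials of degree at most $n$ to signed measures on $[-\varrho,\varrho]^d$, with*
$$\|\nu_p\|\le S_n(C/\varrho)^n|p|_1,\qquad\|h_{\nu_p}-p\|_\infty\le S_n(C\varrho)^n|p|_1 .$$

*Proof.* By (B2) and the Hahn–Banach theorem, for each $j\le n$ there is a signed measure $m_j$ on $[-1,1]$ with $\|m_j\|\le9^n$ and $\int y^i\,dm_j=\mathbf 1_{i=j}$ for $i\le2n$. For a multi-index $\mathbf j$ with $|\mathbf j|\le n$, put $m_{\mathbf j}=m_{j_1}\otimes\dots\otimes m_{j_d}$. For small $\varrho$, the Taylor series of $\sigma$ converges geometrically at the arguments below, so
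$$\Big|\int\sigma(\varrho\langle y,x\rangle)\,dm_{\mathbf j}(y)-\sigma_{|\mathbf j|}\binom{|\mathbf j|}{\mathbf j}\varrho^{|\mathbf j|}x^{\mathbf j}\Big|\le9^{dn}(C'\varrho)^{2n+1}\qquad(x\in\mathcal X).$$
The coefficient of $x^{\mathbf j}$ has absolute value at least $\varrho^n/S_n$. Divide by it, push the measure forward under $y\mapsto\varrho y$, and extend linearly. ∎

Letting $\varrho\to0$ and using the Weierstrass theorem, we see that the functions $h_\nu$ with $\nu$ supported in $[-a_0,a_0]^d$ are dense in $C(\mathcal X)$.

### C.2 Proof of Theorem 1

An odd map on $S^0$ is a pair $\{\rho,\tau\rho\}$, so $\lambda_1=\max V$. Restriction to an equator gives $\lambda_{k+1}\le\lambda_k$. The constant family at the zero network gives $\lambda_k\ge0$.

Apply Lemma 2 with $\mathcal E$ the polynomials in $x$ of degree at most $m$. Approximating $\sigma$ by polynomials on a compact interval shows that the supremum in that lemma tends to zero as $m\to\infty$. Hence $\lambda_k\to0$.

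On $\mathcal M$, the derivative in Lemma 1 is
$$D(\rho,\nu)=-2\int\Psi_U\,d(\nu_U-\rho_U)-2\int\Psi_W\,d(\nu_W-\rho_W).$$
The potentials are continuous, so $D(\rho,\cdot)\le0$ is equivalent to (1). Each $\lambda_k$ is therefore attained by a critical pair.

Now let $\mathcal X$ be infinite. For some signed coordinate vector $e$, the half-space $\{\langle e,x\rangle>0\}$ contains infinitely many points of $\mathcal X$. Choose continuous bumps $b_1,\dots,b_k$ around $k$ of them, with disjoint supports inside the half-space. The form $s\mapsto q_e(\sum_is_ib_i)$ is positive definite. It remains so when each $b_i$ is replaced by a sufficiently close $h_{\nu_i}$. Lemma 3 with $\nu_s=\sum_is_i\nu_i$ gives $\lambda_k>0$. A positive sequence that tends to zero takes infinitely many values. ∎

### C.3 Proof of Theorem 2

**Upper bound.** The functions $z\mapsto\phi(\Phi(z);w)$, $w\in\Omega_W$, extend holomorphically, with a uniform bound, to a common complex neighborhood of the cube. Let $\mathcal E$ be spanned by the coordinates of $x$ and the polynomials in $z$ of degree at most $m$. Lemma 2 and (B2) give $\lambda_k\le Ce^{-m/C}$ whenever $k>(m+1)^r+d$. Together with $\lambda_k\le M^2$, this proves the upper bound.

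**Lower bound.** In this part, all constants are independent of $m\ge1$. Choose $z_0$ in the given ball with $x_0=\Phi(z_0)\ne0$, and a coordinate projection $\Pi:\mathbb R^d\to\mathbb R^r$ such that $\Pi\circ\Phi$ is a diffeomorphism near $z_0$. Put $e=x_0/\|x_0\|$ and $U=\{\|x-x_0\|\le\|x_0\|/2\}$. By a change of variables, there are a cube $J\subset\mathbb R^r$ and $c_1\in(0,1]$ such that
$$\mathbb E\big[\langle e,x\rangle\,p(\Pi x)^2\,\mathbf 1_U\big]\ge c_1\int_Jp^2\qquad\text{for every polynomial }p.$$

Let $p$ have degree at most $m$ and $\int_Jp^2=1$. Expanding $p$ in tensor Legendre polynomials gives $|p|_1\le C_1^m$ and $\|p\circ\Pi\|_\infty\le C_1^m$.

To localize $p$, use $\chi(x)=1-\|x-x_0\|^2/(8M^2)$, which is positive on $\mathcal X$. It is at least $\chi_1=1-\|x_0\|^2/(32M^2)$ on $U$. It is at most $\chi_2=1-\|x_0\|^2/(8M^2)<\chi_1$ where $\langle e,x\rangle\le0$. For an integer $\ell$, set
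$$\tilde p(x)=p(\Pi x)\,(\chi(x)/\chi_1)^{\ell m}.$$
For a sufficiently large fixed $\ell$,
$$q_e(\tilde p)\ge c_1-MC_1^{2m}(\chi_2/\chi_1)^{2\ell m}\ge c_1/2 .$$
The polynomial $\tilde p$ has degree at most $n=(2\ell+1)m$, and $|\tilde p|_1,\|\tilde p\|_\infty\le C_2^m$ for some $C_2\geq1$.

Since $S_n\le A^{n+1}$, we can fix $\varrho\le a_0$ in Lemma 4, independently of $m$, so that
$$\|h_{\nu_{\tilde p}}-\tilde p\|_\infty\le\frac{c_1}{12MC_2^m}.$$
Then $q_e(h_{\nu_{\tilde p}})\ge c_1/4$ and $\|\nu_{\tilde p}\|\le C_3^m$. The map $p\mapsto\nu_{\tilde p}$ is linear on a space of dimension $\binom{m+r}{r}\ge(m/r)^r$. By Lemma 3, $\lambda_k\ge C_4^{-m}$ for $k\le(m/r)^r$. Take $m=\lceil rk^{1/r}\rceil$. ∎

**The examples.** The poles of $\tanh(\cdot+\beta)$ nearest to the origin are $\zeta=-\beta+i\pi/2$ and $\bar\zeta$, both with residue $1$. Hence
$$\sigma_j=-2|\zeta|^{-j-1}\big(\cos((j+1)\arg\zeta)+O(e^{-cj})\big).$$
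For almost every $\beta$, no $\sigma_j$ vanishes, and the Borel–Cantelli lemma gives $|\cos((j+1)\arg\zeta)|\ge j^{-2}$ for all large $j$. This is the required bound. The logistic function is a rescaled tanh plus a constant, and softplus is its antiderivative.

### C.4 Proof of Theorem 3

The domains increase with $R$, so $\lambda_k(R)$ is nondecreasing. Dilating all particles by $R'/R$ is a homeomorphism that commutes with $\tau$. It changes $V$ uniformly little as $R'\to R$, which gives continuity.

Fix $k$ and $\eta>0$, and let $\delta>0$ be small. Since $P$ has no atoms, there are finitely many disjoint nonempty compact sets $E_j\subset\mathcal X$, each of diameter and mass below $\delta$, whose union has mass above $1-\delta$. Choose $y_j\in\mathbb R^k$ such that, for every forest with $k$ edges on the index set, the edge vectors $y_i-y_j$ are linearly independent. A generic choice has this property. By Tietze's theorem there is a continuous $G:\mathcal X\to\mathbb R^k$ equal to $y_j$ on $E_j$. Put $\alpha_s=\langle s,G\rangle$.

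For $s\in S^{k-1}$, group the indices $j$ by the value of $\langle s,y_j\rangle$. A spanning forest of these groups has all its edge vectors orthogonal to $s$, so it has at most $k-1$ edges. Thus at most $2k-2$ cells share their code with another cell. Choose a continuous $g_s:\mathbb R\to\operatorname{conv}\mathcal X$ that sends the code of each remaining cell to a point of that cell. For small $\delta$,
$$\mathbb E\|x-g_s(\alpha_s(x))\|^2\le\delta^2+2k\delta\operatorname{diam}(\mathcal X)^2<\eta .$$

By Lemma 4 in dimension one, applied to each coordinate, we can replace $g_s$ by the decoder of a compactly supported measure and keep the error below $\eta$. The same decoder works for all nearby $s$. The error is convex in $\rho_U$, so a finite partition of unity gives a continuous family $\rho_U(s)$ with error below $\eta$. Since $\alpha_{-s}=-\alpha_s$, the odd family $\frac12(\rho_U(s)+\tau\rho_U(-s))$ has the same property.

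By compactness of the sphere, the bound survives when the coordinates of $G$ are replaced by sufficiently close functions $h_{\nu_i}$. Realize $\sum_is_ih_{\nu_i}$ as in Lemma 3, with a sufficiently large outer weight. All particles now lie in a bounded set, so $\lambda_k(R)\ge\mathbb E\|x\|^2-\eta$ for large $R$.

Finally, let $c$ and $R_0$ be given, and put $v=\mathbb E\|x\|^2-2c$. By Theorem 1, $\lambda_k(R_0)<v$ for some $k$. By continuity, $\lambda_k(R)=v$ for some $R>R_0$. Theorem 1 then supplies a critical pair with risk $c$. ∎

## D Closeness of the Finite-Width and Mean-Field Landscapes

### D.1 Pushing a Family off a Face

For a set $Y$ carrying a function $f$, write $Y_c=Y\cap\{f<c\}$.

**Lemma 5.** *Let $F$ be a convex polytope, and let $f$ be $C^2$ near $F$ in its affine hull. If $\nabla^2f$ has at least $k+2$ negative eigenvalues at every point of $F$, then $(F_c,(\partial F)_c)$ is $k$-connected for every $c$.*

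*Proof.* Fix an interior point $o$. Let $Z$ consist of the points $y\in F\setminus\{o\}$ such that $f<c$ on the segment from $y$ to $\partial F$ that points away from $o$. The set $Z$ deformation retracts onto $(\partial F)_c$. It therefore suffices to take a map $\gamma:(D^j,S^{j-1})\to(F_c,(\partial F)_c)$ with $j\le k$, and to deform it into $Z$ through maps of pairs into $(F_c,Z)$.

Choose $\eta>0$ with $\max f\circ\gamma<c-5\eta$. Take a smooth $\tilde f$ that is $C^2$-close to $f$, so that $|\tilde f-f|<\eta$ and its Hessian still has $k+2$ negative eigenvalues. Pick a regular value $c'\in(c-4\eta,c-2\eta)$ of $\tilde f$, and set
$$Y=\{y\in\operatorname{int}F:\tilde f(y)\le c'\}.$$
Then $\tilde f\circ\gamma<c'$, and $f<c-\eta$ on $Y$.

Write $F=\bigcap_i\{\ell_i\ge0\}$ with affine functions $\ell_i$ defining the facets, and put $h=\sum_i\log\ell_i+\langle v,\cdot\rangle$. This function has negative definite Hessian and tends to $-\infty$ at $\partial F$. For almost every $v$, Sard's theorem shows that $h|_{\partial Y}$ is Morse and that $\nabla h\ne0$ on $\partial Y$. Let $a$ be a common regular value, and put $Y'=Y\cap\{h\le a\}$. If $a$ is sufficiently negative, then $Y'$ is so close to $\partial F$ that $Y'\subseteq Z$, by uniform continuity of $f$.

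Apply (B4). An interior critical point of $h$ is a maximum and contributes a cell of dimension $\dim F\ge k+2$. At a contributing boundary point, $\nabla^2h+t\nabla^2\tilde f$ has at least $k+2$ negative eigenvalues, and hence at least $k+1$ on a hyperplane. So $(Y,Y')$ is $k$-connected.

For all small $\delta>0$, the map $(1-\delta)\gamma+\delta o$ sends $(D^j,S^{j-1})$ into $(Y,Y')$. Increase $\delta$ from zero to such a value, and then deform the resulting map into $Y'\subseteq Z$. ∎

### D.2 Proof of Theorem 4, Parts 1 and 2

**Step 1: Discretization.** Given $\eta>0$, call $\rho$ and $\rho'$ *$t$-close* if, in each population, they have a coupling under which the two particles are within distance $2\eta$ with probability at least $1-t$. In that case $|\alpha-\alpha'|\le2Mt+o(1)$ and $\|\hat x-\hat x'\|\le4M^2t+o(1)$, uniformly as $\eta\to0$. Residuals have norm at most $2M$, so we can fix $\eta$ such that $t$-close pairs satisfy
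$$|\mathcal R(\rho)-\mathcal R(\rho')|<8M^3t+M^4/N.\tag{2}$$
Every point of the segment from $\rho$ to $\rho'$ is also $t$-close to $\rho$.

Choose finite $\eta/2$-nets $\Lambda_U\subset\Omega_U$ and $\Lambda_W\subset\Omega_W$. For a particle $\omega$, let $\kappa(\omega)$ be the probability vector on the corresponding net with weights proportional to $(\eta-\|\omega-\cdot\|)_+$. The map $\kappa$ is continuous.

**Step 2: The relaxed network.** Let
$$Q=\mathcal P(\Lambda_U)^N\times\mathcal P(\Lambda_W)^N.$$
A point $\mu=(\mu_1,\dots,\mu_{2N})$ of this polytope assigns a probability vector to each neuron. Let $\bar\mu\in\mathcal M$ be the pair of population averages, and define
$$f(\mu)=\mathcal R(\bar\mu)+\frac{7M^4}{N^2}\sum_{i=1}^{2N}\big(1-\|\mu_i\|_2^2\big).$$
This formula defines a $C^2$ function on the affine hull of $Q$. On $Q$ it satisfies
$$\mathcal R(\bar\mu)\le f(\mu)\le\mathcal R(\bar\mu)+14M^4/N.\tag{3}$$
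Call neuron $i$ *spread* if $\operatorname{supp}\mu_i$ has diameter greater than $2\eta$. Let $Q'$ be the set of points with at most $2k+1$ spread neurons in each population. It is a union of faces of $Q$.

**Step 3: The pair $(Q_a,Q'_a)$ is $k$-connected for every level $a$.** Let $F$ be a face not contained in $Q'$. In one of the two populations there are $2k+2$ neurons $i$ for which $F$ allows two distinct net points $\omega_i,\omega_i'$. At any point of $F$, consider the direction that changes these $\mu_i$ by $t_i(\delta_{\omega_i}-\delta_{\omega_i'})$, where $t\in\mathbb R^{2k+2}$. Depending on the population, put
$$h_i=\phi(x;\omega_i)-\phi(x;\omega_i')\qquad\text{or}\qquad h_i=\psi(\alpha(x);\omega_i)-\psi(\alpha(x);\omega_i'),$$
and let $h=N^{-1}\sum_it_ih_i$. The second derivative of $\mathcal R(\bar\mu)$ in this direction is, respectively,
$$\mathbb E\big[\big(\|g'(\alpha)\|^2+\langle\hat x-x,g''(\alpha)\rangle\big)h^2\big]\qquad\text{or}\qquad\mathbb E\|h\|^2.$$
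Both are at most $3M^2N^{-2}\,t^\top Gt$, where $G$ is the Gram matrix of the $h_i$ in $L^2(P)$.

Since $\operatorname{tr}G\le4M^2(2k+2)$, at most $k$ eigenvalues of $G$ exceed $8M^2$. On the span of the other eigenvectors, which has dimension at least $k+2$, the second derivative of $f$ is at most
$$N^{-2}\,(24M^4-28M^4)\,\|t\|^2 .$$
So Lemma 5 applies to $F$.

The set $Q_a$ is open in a polytope, and can therefore be triangulated compatibly with the faces. Add the missing faces to $Q'$ in order of increasing dimension. Each meets the previous union exactly in its boundary, so (B3) proves the claim.

**Step 4: Deforming the family.** Put $c_0=\max\mathcal R\circ\gamma$ and $c_1=c_0+15M^4/N$. Define $\mu^0:K\to Q$ by giving each neuron the vector $\int\kappa\,d\rho$, where $\rho$ is the component of $\gamma(s)$ for its population. The pair $\bar\mu^0(s)$ is $0$-close to $\gamma(s)$. By (2) and (3), $\mu^0$ takes values in $Q_{c_1}$.

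For $s\in L$, let $\mu^1(s)$ be obtained by applying $\kappa$ to each neuron of $\theta_0(s)$. It has no spread neurons, and it has the same population averages as $\mu^0(s)$. By (3), the segment from $\mu^0(s)$ to $\mu^1(s)$ lies in $Q_{c_1}$. Extend this homotopy from $L$ to $K$, and then apply Step 3. We obtain a map
$$\mu:K\to Q'_{c_1},\qquad\mu|_L=\mu^1,$$
that is homotopic to $\mu^0$ in $Q_{c_1}$.

**Step 5: Rounding.** Let the neurons of $\theta'(s)$ be the barycenters of the $\mu_i(s)$. The domains are convex, so $\theta'(s)\in\Theta_N$. The pair $\iota\theta'(s)$ is $(2k+1)/N$-close to $\bar\mu(s)$. By (2) and (3), the risk on the segment between them is less than
$$c_1+(16k+9)M^4/N=c.$$
We therefore have homotopies $\iota\theta'\simeq\bar\mu\simeq\bar\mu^0\simeq\gamma$ in $\{\mathcal R<c\}$.

For $s\in L$, every neuron of $\theta'(s)$ is within $\eta$ of the corresponding neuron of $\theta_0(s)$. By (2), the segment between these two networks lies in $\{\mathcal R_N<c\}$. One more homotopy extension gives a map $\theta\simeq\theta'$ in $\{\mathcal R_N<c\}$ with $\theta|_L=\theta_0$. This proves part 1.

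For part 2, choose $\tau$-invariant nets. Then $f$ and $Q'$ are invariant, $\mu^0$ is odd, and taking barycenters commutes with $\tau$. Give $S^k$ the cell structure with two antipodal cells in each dimension, and perform the deformation of Step 4 by induction on the dimension. At each stage, deform one cell into $Q'_{c_1}$ relative to its boundary, and use the mirror deformation on its antipode. Extend the homotopy to the higher cells in the same way. All maps remain odd. ∎

### D.3 Proof of Theorem 4, Part 3

Let $n=k+1$, and choose $0<\delta<\min\{1/2,\ k/(2N)-\varepsilon\}$. Take a smooth curve $\xi:[0,1]\to S^k\subset\mathbb R^n$ that is constant on each of finitely many disjoint intervals, such that these constant values form a $\delta$-net of $S^k$. Take a smooth $a:[0,1]\to[0,1]$ that vanishes outside the intervals and equals $1$ at their midpoints.

The data points are $x_i=(1,y_i)$ with $y_i=(i+1)/(n+1)$, for $0\le i\le n$. The point $x_0$ has mass $1/2$, and the others have mass $1/(2n)$. Set
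$$\Omega_U=\{((1,0),1)\},\qquad\Omega_W=\{((0,n+2+t),1):t\in[0,1]\}.$$
The intervals $[(n+2)y_i,(n+3)y_i]$ are disjoint from each other and from $[-1,1]$. Hence there is a smooth $\sigma$ with
$$\sigma(z)=1-\sqrt{4-2z^2}\ \ \text{on }[-1,1],\qquad\sigma((n+2+t)y_0)=a(t),\qquad\sigma((n+2+t)y_i)=\xi_i(t)\ \ (i\geq1).$$
Assumption 1 holds with $M=3$. Write $\bar a$ and $\bar\xi$ for the averages of $a$ and $\xi$ under $\rho_W$. Since $\frac12(1-\sigma(\alpha))^2=2-\alpha^2$, there is a constant $c^*$ with
$$\mathcal R=c^*+\tfrac12(1-\bar a^2)+\tfrac1{2n}(1-\|\bar\xi\|^2).\tag{4}$$

For $s\in S^k$, use a partition of unity to mix the midpoints whose net points lie within $2\delta$ of $s$. This gives $\gamma:S^k\to\mathcal M$ with $\bar a=1$, $\|\bar\xi-s\|\le2\delta$ and $\mathcal R\le c^*+\delta$.

Suppose part 1 held with $\varepsilon$, and let $\theta$ be the resulting family. The level $c$ satisfies $c<c^*+k/(2N)\le c^*+1/(2n)$. By (4), $\bar\xi\ne0$ throughout $\{\mathcal R<c\}$. The map $s\mapsto\bar\xi/\|\bar\xi\|$ has degree one along $\gamma$, and hence also along $\theta$. So it is onto $S^k$.

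On the other hand, (4) gives $1-\bar a\le1-\bar a^2<k/N$ along $\theta$. Thus at most $k-1$ encoder neurons have $a(t)=0$, and all the others have $\xi(t)$ in the finite net. Consequently $\bar\xi$ lies in a finite union of smooth images of $[0,1]^{k-1}$. The radial projection of this union has measure zero in $S^k$, a contradiction. ∎

### D.4 Proof of Corollary 5

The map $\iota$ commutes with $\tau$, so $0\le\lambda_k^{(N)}\le\lambda_k$. Theorem 4(2) on $S^{k-1}$ gives $\lambda_k-\lambda_k^{(N)}\le2\varepsilon_{k-1,N}$, and Lemma 1 gives the stationary point. In the setting of Theorem 2, use this bound for $k\le(C\log N)^r$, and use $\lambda_k\le C/N$ for larger $k$.

Part 2 is Theorem 4(1) with $K=[0,1]$ and $L=\{0,1\}$.

For part 3, a class in $H_k(\{\mathcal R<c\})$ is carried by a finite complex of dimension at most $k$, and we apply Theorem 4(1) with $L=\emptyset$. A class in the kernel of $\iota_*$ is the boundary of a relative class in the mapping cylinder of $\iota:\{\mathcal R_N<c\}\to\{\mathcal R<c\}$. That relative class is carried by a finite pair $(K,L)$ of dimension at most $k+1$. Project it to $\mathcal M$ and apply Theorem 4(1). The resulting extension shows that the original class vanishes in $\{\mathcal R_N<c+\varepsilon_{k+1,N}\}$. ∎
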